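# Optimistic minimax search has polylogarithmic cost on randomly perturbed Lipschitz switched games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two agents take turns choosing the modes of a switched system, possibly under minimum dwell times. One maximizes a discounted sum of rewards and the other minimizes it. The known guarantees for optimistic minimax search with dwell time (OMSd) require a number of expansions polynomial in $1/\varepsilon$ to reach accuracy $\varepsilon$, unless the near-optimal tree has bounded width. We take any problem with finitely many modes and with Lipschitz dynamics and rewards on a cube, and perturb it once, at random and by an arbitrarily small amount. The perturbation is time-invariant, of class $C^1$ in the dynamics, and of any prescribed finite smoothness in the rewards. We prove that, almost surely, OMSd then needs only polylogarithmically many expansions in $1/\varepsilon$, uniformly over all initial states. The exponent is explicit, while the multiplicative constant is random and is not estimated. For dynamics that satisfy certain conditions on their cycles, it suffices to perturb the rewards. In that setting, examples show that some such condition is needed and that the exponent must grow with the effective horizon.

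*Key words:* Switched systems; optimistic search; zero-sum games; branching factor; random perturbations.

## 1 Introduction

When a controller and an opponent both switch the modes of a nonlinear system, the optimal decision at a given state is the solution of an infinite game tree. Buşoniu, Ben Rejeb, Lal, Morărescu and Daafouz [4] search this tree with OMSd, a descendant of B* [2,5] that respects minimum dwell times. Their analysis rests on a complexity measure $\kappa$, which describes the exponential growth of the near-optimal part of the tree. When $\kappa>1$, their error bound decays as a power of the budget. When the near-optimal tree has bounded width, the bound decays exponentially. Similar measures govern optimistic planning for a single agent [1,7,10,13].

These guarantees do not say which regime a given system is in. The measure $\kappa$ is defined through the unknown solution, and [4] evaluates it on specially constructed trees. We ask how large the near-optimal tree typically is when it is generated by a finite-dimensional dynamical system.

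Our main result, Theorem 10, is that its width grows only polynomially with the depth. Start from arbitrary Lipschitz dynamics and rewards on $[0,1]^p$, and add the small random perturbation of Sec. 2.2, which depends only on the state and the mode. Almost surely, OMSd certifies accuracy $\varepsilon$ after
$$O\big(\log^{c+1}(1/\varepsilon)\big)$$
expansions, from every initial state. In particular every $\kappa>1$ is a valid complexity measure, and the cost is polynomial in the number of digits of accuracy. The exponent $c$ is bounded by a polynomial in $p$, $1/(1-\gamma)$, the smoothness order of the perturbation, and the logarithms of the Lipschitz constant and the number of modes. Here $\gamma$ is the discount factor. The exponent depends neither on the dwell times nor on the size of the perturbation. It is large, so the result is asymptotic in nature.

Uniformity in the initial state matters in closed loop, where the opponent influences the states from which the search is called. It is also the main difficulty. Ties between modes cannot be perturbed away, since they occur wherever the optimal mode changes, and the initial state can be tuned to meet several of them. We prove that no trajectory of length $T$ meets more than a fixed number of ties that are sufficiently close, at a precision exponential in $T$. A path of depth $h$ in the near-optimal tree therefore branches only $O(\log h)$ times.

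The dynamics are perturbed only to make their cycles sparse. For dynamics that already meet the conditions of Definition 2, Theorem 7 gives the same conclusion with only the rewards perturbed. Without dwell time, this covers contracting systems and large classes of continuous piecewise affine systems.

The closest earlier work is the smoothed analysis [14] of games on finite graphs by Loff and Skomra [11,12]. They show that independent random payoffs separate the best move from the others, and we borrow their device of freezing most of the random payoffs. On a continuum of states no such separation holds, and nearby states have strongly correlated rewards. Bernard and Contreras [3] used convexity to bound the generic number of minimizers by the dimension of a parameter family. Our Proposition 6 is a quantitative statement in that spirit for minimax values, which are not convex in the rewards. Expressing typicality through random perturbations follows Hunt, Sauer and Yorke [8]. Our treatment of cycles uses two ideas of Kaloshin and Hunt [9]: perturb the last step of an orbit, and split the orbit at close returns. They obtain stretched exponential bounds for a single smooth map. We need exponential volume bounds for all compositions of several maps, and obtain them from a rougher perturbation.

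Sec. 2 defines the game and the perturbations, and Sec. 3 recalls the algorithm. Sec. 4 contains the analysis, Sec. 5 gives examples that delimit it, and Sec. 6 concludes.

## 2 Problem definition

### 2.1 The game, with or without dwell time

The state space is $X=[0,1]^p$, with the maximum norm $|\cdot|$. The max and min agents have disjoint finite mode sets $U$ and $W$. Let $Z=U\cup W$ and $N=|Z|$. The agents move alternately. Applying mode $z$ in state $x$ earns the reward $\rho(x,z)\in[0,1]$ and leads to $f_z(x)\in X$. Rewards are discounted by $\gamma\in(0,1)$ per step. For a word $\mathbf z$ of modes, $f_{\mathbf z}$ denotes the corresponding composition.

After a switch, each agent must keep its mode for a prescribed number of its own turns. These constraints are tracked by a *memory* $\mu$ from a finite set $\mathcal M$. The memory records whose turn it is, the last mode of each agent, and the two dwell counters truncated at their limits. In the *unconstrained* case it records only the turn. A *position* is a pair $s=(x,\mu)$, and $sz$ is its successor under an admissible mode $z$.

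The minimax value $V$ is the bounded solution of
$$Q(s,z)=\rho(x,z)+\gamma V(sz),\qquad V(s)=\max_z Q(s,z)\ \text{ or }\ \min_z Q(s,z),$$
according to whose turn it is, with $z$ ranging over the admissible modes. The *loss* of a mode is $\Delta(s,z)=|Q(s,z)-V(s)|$. A position is an *$\eta$-tie* if two different admissible modes have loss at most $\eta$ there.

Consider two games that start with the same memory but may differ in their initial states and reward functions. Since max and min are nonexpansive,
$$|V-V'|\le\sup\sum_{j\ge0}\gamma^j|\rho_j-\rho_j'|. \tag{1}$$
The supremum is over admissible mode sequences, and $\rho_j,\rho'_j$ are the rewards that a sequence earns at step $j$ in the two games.

### 2.2 Random perturbations

**Assumption 1** *The nominal modes $f^0_z:X\to X$ and rewards $\rho^0(\cdot,z):X\to[0,1]$ are Lipschitz.*

Fix a smooth $\psi:\mathbb R^p\to[0,1]$ with $\psi(x)=1$ for $|x|\le1$ and $\psi(x)=0$ for $|x|\ge2$. The *bumps of level* $j\ge1$ are
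$$\psi_{j,y}(x)=\psi(2^j(x-y)),\qquad y\in X\cap2^{-j}\mathbb Z^p.$$
At most $4^p$ bumps of a given level are nonzero at any point. By the level-$j$ *bump at $x$* we mean one whose center is nearest to $x$. It equals 1 in a neighborhood of $x$, and vanishes at distance $3\cdot2^{-j}$ or more from $x$.

Choose a size $\sigma\in(0,1)$ and an integer $\nu\ge2$, and set
$$f_z=(1-\sigma)f^0_z+\sum_{j,y}a_j\,\zeta_{z,j,y}\,\psi_{j,y},\qquad a_j=\sigma4^{-p}j^{-2}2^{-j}, \tag{2}$$
$$\rho(\cdot,z)=(1-\sigma)\rho^0(\cdot,z)+\sum_{j,y}a'_j\,\xi_{z,j,y}\,\psi_{j,y},\qquad a'_j=\sigma4^{-p}2^{-\nu j}. \tag{3}$$
All coefficients are independent. Each $\zeta$ is uniform on $[0,1]^p$ and each $\xi$ is uniform on $[0,1]$.

Every realization has $f_z(X)\subseteq X$ and $\rho\in[0,1]$. The series in (2) has $C^1$ norm $O(\sigma)$, and the series in (3) has $C^{\nu-1}$ norm $O(\sigma)$. Throughout, $\Lambda\ge2$ is a common Lipschitz constant for the modes and rewards under consideration. It can be chosen independently of $\sigma$ and of the realization.

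### 2.3 Regular dynamics

A *loop word* is a word of positive even length that is admissible from some memory. After a loop word, the same agent is to move again. Let $X(q,r)$ be the set of states $x$ such that $|f_{\mathbf z}(x)-x|\le r$ for some loop word $\mathbf z$ of length at most $q$.

**Definition 2** *Lipschitz dynamics $f$ are* regular*, with constant $K\ge0$, if the following hold.*

*(R1) For each $\epsilon\in(0,1)$ there is $C_\epsilon$ such that $\operatorname{vol}X(q,r)\le C_\epsilon e^{Kq}r^{p-\epsilon}$ for all $q\ge1$ and $r>0$.*

*(R2) At most countably many states are fixed by loop words.*

*(R3) If a state is fixed by two loop words that start with different modes of the same agent, then it is fixed by every mode.*

*Condition (R3) is not required in the unconstrained case.*

## 3 Algorithm

We recall OMSd from [4]. Fix an initial position $s_0$ and write $v^*=V(s_0)$. A node at depth $h$ is an admissible word $\mathbf z_h=(z_0,\dots,z_{h-1})$. It has prefixes $\mathbf z_j$ and visits positions $s_j=(x_j,\mu_j)$. Define
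$$l(\mathbf z_h)=\sum_{j<h}\gamma^j\rho(x_j,z_j),\qquad \delta(h)=\frac{\gamma^h}{1-\gamma},$$
$$b(\mathbf z_h)=l(\mathbf z_h)+\delta(h),\qquad v(\mathbf z_h)=l(\mathbf z_h)+\gamma^hV(s_h).$$

The algorithm grows a tree from the root and keeps an interval $[L,B]$ at each node. At leaves this interval is $[l,b]$. At an inner max node both endpoints are maximized over the children, and at an inner min node both are minimized.

Each iteration descends from the root, taking a child of largest $B$ at max nodes and a child of smallest $L$ at min nodes. The leaf reached is expanded by adding its admissible children. After $n$ expansions, the output is a deepest expanded node $\hat{\mathbf z}$, whose depth we denote by $h^*$.

**Lemma 3 ([4, Lemma 3 and Theorem 4])** *Every node expanded at depth $h$ belongs to*
$$\mathcal T_h^*=\{\mathbf z_h:\ |v^*-v(\mathbf z_j)|\le\delta(h)\text{ for all }j\le h\}.$$
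*In particular, $|v^*-v(\hat{\mathbf z})|\le\delta(h^*)$.*

*Proof:* By induction from the leaves, $v\in[L,B]$ at every node. Along a descent, the interval of each node is contained in that of the chosen child. Hence all the values $v(\mathbf z_j)$, including $v(\mathbf z_0)=v^*$, lie in the interval of the leaf, which has length $\delta(h)$. ■

In [4], $\kappa$ is a number such that $|\mathcal T_h^*|=O(\kappa^{h/d})$, where $d$ is the smaller dwell-time limit. For $\kappa>1$ this gives $\delta(h^*)=O(n^{-d\log(1/\gamma)/\log\kappa})$.

## 4 Analysis

### 4.1 Regular dynamics with perturbed rewards

In this subsection $f$ is fixed and regular, and $\rho$ is given by (3). Set
$$\alpha=\min\Big\{1,\frac{\ln(1/\gamma)}{2\ln\Lambda}\Big\},\qquad H=\frac{2\Lambda}{1-\sqrt\gamma},\qquad M=\Big\lceil\frac{2(p+1)}\alpha\Big\rceil,$$
$$\Omega=2K+2p\ln\Lambda+\ln(2N)+1,\qquad \lambda=\frac{4\nu\Omega}\alpha .$$
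Let $\Gamma=2/(1-\gamma)$, and fix an integer $T_0$ with $\Gamma^{M+1}\gamma^{T_0}\le1/2$. The letter $C$ denotes constants that may change from line to line. They never depend on positions, or on $h,n,T,\eta,R$.

If the same modes are applied from $x$ and from $x'$, the rewards at step $j$ differ by at most
$$\min\{1,\Lambda^{j+1}|x-x'|\}\le(\Lambda^{j+1}|x-x'|)^\alpha.$$
Since $\gamma\Lambda^\alpha\le\sqrt\gamma$, inequality (1) gives
$$|\Delta((x,\mu),z)-\Delta((x',\mu),z)|\le H|x-x'|^\alpha. \tag{4}$$

We first bound the probability that several given positions are all ties. Put $\operatorname{dist}(s,s')=|x-x'|$ if the same agent moves at $s$ and $s'$, and $\operatorname{dist}(s,s')=\infty$ otherwise. A list of positions $s_1,\dots,s_m$ is *$R$-separated* if:

- $\operatorname{dist}(s_i,s_k)\ge R$ whenever $k<i$;
- $\operatorname{dist}(s',s_k)\ge R$ whenever $k\le i$ and $s'$ is reachable from $s_i$ in $1$ to $T_0$ steps.

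**Lemma 4** *Let $m\le M$ and $0<R\le1$. For any fixed $R$-separated list, the probability that all of $s_1,\dots,s_m$ are $\eta$-ties is at most $(C\eta R^{-\nu})^m$.*

*Proof:* At the cost of a factor $N^{2m}$, fix the two modes $z_i\ne z_i'$ that have loss at most $\eta$ at $s_i$. Let $j$ be the least level with $6\cdot2^{-j}\le R$, so that $2^{-j}>R/12$. For each $i$, single out the coefficient in $\rho(\cdot,z_i)$ of the level-$j$ bump at $x_i$. It affects admissible rewards only at positions within distance less than $R/2$ of $s_i$. Thus the $m$ coefficients are distinct, and no position is affected by two of them.

Freeze all other coefficients, and take two outcomes $\rho,\rho'$ that both have the specified ties. Let
$$t_i=\rho'(x_i,z_i)-\rho(x_i,z_i),\qquad t=\max_i|t_i|.$$
In both outcomes, $|Q(s_i,z_i)-Q(s_i,z_i')|\le\eta$. The reward of $z_i'$ at $s_i$ is the same in both. By separation, only coefficients with index $k>i$ affect the positions reached from $s_i$ in $1$ to $T_0$ steps. Applying (1) at $s_iz_i$ and $s_iz_i'$ gives
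$$|t_i|\le2\eta+\Gamma\Big(\max_{k>i}|t_k|+\gamma^{T_0}t\Big),$$
where an empty maximum is zero. Backward induction on $i$, using $\Gamma\ge2$, yields
$$t\le\Gamma^M(2\eta+\Gamma\gamma^{T_0}t)\le2\Gamma^M\eta+t/2.$$
The values of the $m$ coefficients that produce the ties therefore lie in a cube of side $4\Gamma^M\eta/a_j'\le C\eta R^{-\nu}$. Integrating over the frozen coefficients completes the proof. ■

Lemma 4 says nothing about states that return close to themselves within $T_0$ steps. These need a separate argument.

**Lemma 5** *Almost surely there is an integer $k\geq1$ such that no $(1/k)$-tie has its state in $X(T_0,1/k)$.*

*Proof:* The sets of such ties are compact. As $k\to\infty$ they decrease to the set of $0$-ties with state in $X(T_0,0)$. By (R2), it suffices to fix a position $s=(x,\mu)$ and admissible modes $z\neq z'$, and to show that they are both optimal with probability zero.

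Suppose first that every mode fixes $x$. Then each agent's choices affect only the rewards at its own turns. An agent that is free to switch must choose its best mode for $\rho(x,\cdot)$, and this mode is almost surely unique.

Now suppose that some mode moves $x$. In the constrained case, use (R3) to label the two modes so that no loop word starting with $z$ fixes $x$. Choose $T$ with $\gamma^T\le(1-\gamma)^2/4$. Take a bump at $x$ that vanishes at all other states reachable from $s$ within $T$ steps, and freeze everything except its coefficient in $\rho(\cdot,z)$.

We claim that at most one value of this coefficient makes both modes optimal. Otherwise there are two such outcomes, with $t=\rho'(x,z)-\rho(x,z)\ne0$ and
$$Q'(s,z)-Q(s,z)=Q'(s,z')-Q(s,z'). \tag{5}$$

In the constrained case, an admissible sequence applies $z$ in state $x$ at most once. By (1), the left side of (5) is within $(1-\gamma)|t|/4$ of $t$. The right side has absolute value at most $\gamma|t|+(1-\gamma)|t|/4$. This contradicts (5).

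In the unconstrained case, let $D=|V'-V|$, so that $D\le|t|/(1-\gamma)$. Every position $s'$ reachable from $s$ within $T$ steps satisfies
$$D(s')\le\gamma\max_{z''}D(s'z'').$$
For $s'\ne s$ this holds because the admissible rewards are unchanged. For $s'=s$ it holds because $z'$ is optimal in both outcomes and its reward is unchanged. Hence $D\le\gamma^T|t|/(1-\gamma)\le|t|/4$ at the successors of $s$. Then (5) gives $|t|\le|t|/2$, again a contradiction.

The claim follows, and Fubini's theorem gives probability zero. ■

The next result is the core of the analysis. It covers all initial positions and all admissible mode sequences at once.

**Proposition 6** *Almost surely, for all sufficiently large $T$, every admissible trajectory $s_0,\dots,s_{T-1}$ is at an $e^{-\lambda T}$-tie at fewer than $M$ of its times.*

*Proof:* We use the following consequence of Markov's inequality. Suppose that whenever an event occurs, some random set $Y\subseteq X$ contains a ball of $X$ with radius $r'\le1$. Such a ball has volume at least $(r')^p$, so the event has probability at most
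$$(r')^{-p}\int_X\mathbb P(x\in Y)\,dx. \tag{6}$$
For $T\ge T_0$, put
$$R=e^{-2\Omega T/\alpha},\qquad r=R^{2\nu/\alpha}.$$
Then $r\le R/4$ and $r^\alpha=R^{2\nu}=e^{-\lambda T}$.

*Step 1: close ties do not return.* Fix an integer $k\ge1$. Let $\mathcal A_T$ be the event that some $HR^\alpha$-tie $(x,\mu)$ has
$$x\in X(2T,R)\setminus X(T_0,1/k).$$
Take any $x'$ with $|x'-x|\le R$. By (4), $(x',\mu)$ is a $2HR^\alpha$-tie. For large $T$ we also have
$$x'\in X(2T,2\Lambda^{2T}R)\setminus X(T_0,1/(2k)).$$
This last set is deterministic, and each position over it forms a $1/(2k)$-separated list of length one. Apply (6) for each memory, Lemma 4 with $m=1$, and (R1) with $\epsilon=\alpha/2$. With a constant depending on $k$,
$$\mathbb P(\mathcal A_T)\le CR^{-p}\,e^{2KT}(2\Lambda^{2T}R)^{p-\alpha/2}\,R^\alpha\le Ce^{2KT}\Lambda^{2pT}R^{\alpha/2}\le Ce^{-T}.$$
Apply the Borel–Cantelli lemma for every $k$, and then take the $k$ provided by Lemma 5. Almost surely, for all large $T$, no $HR^\alpha$-tie has its state in $X(2T,R)$. The same holds for $e^{-\lambda T}$-ties, because $e^{-\lambda T}\le HR^\alpha$.

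*Step 2: ties that do not return are few.* Let $\mathcal B_T$ be the event that some admissible trajectory of $T$ positions is, at $M$ different times, at $e^{-\lambda T}$-ties with states outside $X(2T,R)$.

Listed in order of time, these ties are $R$-separated. Indeed, each comparison in the definition of separation is between one of the ties and a position reached from it in $1$ to $2T$ steps. If the number of steps is odd, the distance is infinite. If it is even, the distance exceeds $R$.

Move the initial state by at most $r\Lambda^{-2T}$, keeping the memory and the modes. All states up to depth $2T$ move by at most $r$. The $M$ positions thus remain $(R/2)$-separated, and by (4) they are $2Hr^\alpha$-ties.

There are at most $|\mathcal M|(2N)^T$ choices of the initial memory, the modes and the $M$ times. Fix one choice and an initial state. Separation is then a deterministic property. When it holds, Lemma 4 bounds the probability of the $M$ ties by
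$$C(r^\alpha R^{-\nu})^M=Cr^{\alpha M/2}\le Cr^{p+1}.$$
By (6),
$$\mathbb P(\mathcal B_T)\le C(2N)^T(r\Lambda^{-2T})^{-p}r^{p+1}=C(2N\Lambda^{2p})^Tr\le Ce^{-T}.$$
So almost surely only finitely many $\mathcal B_T$ occur. Together with Step 1, this proves the proposition. ■

We can now bound the near-optimal tree. Define
$$\tau=\min\Big\{1,\frac{\ln(1/\gamma)}{4\lambda}\Big\},\qquad c=\frac{2M\ln N}{\tau}. \tag{7}$$

**Theorem 7** *Let $f$ be regular, let $\rho^0$ satisfy Assumption 1, and let $\rho$ be given by (3). Almost surely there is a finite $C$ such that, for every initial position and all $h,n\ge1$,*
$$|\mathcal T_h^*|\le Ch^c,\qquad |v^*-v(\hat{\mathbf z})|\le\delta(h^*)\le\varepsilon_n:=C\exp\big(-n^{1/(c+1)}/C\big). \tag{8}$$
*In particular, OMSd certifies accuracy $\varepsilon$ after $O(\log^{c+1}(1/\varepsilon))$ expansions, uniformly in the initial position.*

*Proof:* We have $|v(\mathbf z_{j+1})-v(\mathbf z_j)|=\gamma^j\Delta(s_j,z_j)$. Every word in $\mathcal T_h^*$ therefore satisfies
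$$\Delta(s_j,z_j)\le2\delta(h-j)\qquad\text{for all }j<h.$$
Consider the tree formed by the prefixes of these words. If a node at depth $j$ has two or more children in this tree, its position is a $2\delta(h-j)$-tie. We count such branching nodes along a path.

Fix a realization for which Proposition 6 holds. There is an integer $m_0\ge1$, independent of $h$ and of the initial position, with the following property. For every $m\ge m_0$, the proposition applies to $T=\lceil\tau m\rceil$, and
$$T\le2\tau m,\qquad 2\delta(m)\le\gamma^{m/2}\le e^{-\lambda T}.$$
The depths $j$ with $m\le h-j<m+T$ lie on a trajectory of $T$ positions, extended forward if necessary. Hence fewer than $M$ of them carry branching nodes.

Put $m_{i+1}=m_i+\lceil\tau m_i\rceil$. At most $1+\ln h/\ln(1+\tau)$ of the windows $[m_i,m_{i+1})$ are needed to cover $m_0\le h-j\le h$. Since $\ln(1+\tau)\ge\tau/2$, each path has at most
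$$D=m_0+M+(2M/\tau)\ln h$$
branching nodes. A tree with this property and at most $N$ children per node has at most $N^D$ leaves. This proves the first bound in (8).

Each node is expanded at most once. By Lemma 3,
$$n\le\sum_{h=0}^{h^*}|\mathcal T_h^*|\le C(1+h^*)^{c+1},$$
which gives the second bound after enlarging $C$. ■

Because the bound is uniform, it also controls the decisions made in closed loop.

**Corollary 8** *Under the hypotheses of Theorem 7, the following hold almost surely for all budgets $n\ge2$.*

*(i) Suppose that at each of its turns the max agent runs OMSd from the current position and applies the first mode returned. Then it earns at least $v^*-\varepsilon_n/(1-\gamma)$ against every admissible opponent.*

*(ii) For each initial memory, the first mode returned is exactly optimal outside a set of initial states of volume $O(\sqrt{\varepsilon_n})$.*

*Proof:* By Lemma 3, the first mode returned has loss at most $\varepsilon_n$. Along any play, the return equals
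$$V(s_0)+\sum_j\gamma^j\big(Q(s_j,z_j)-V(s_j)\big).$$
The terms of the min agent are nonnegative, and those of the max agent are at least $-\gamma^j\varepsilon_n$. This proves (i).

For (ii), a suboptimal mode can be returned only at an $\varepsilon_n$-tie. Fix $k$, and let $Y_\ell$ be the set of states outside $X(T_0,1/k)$ that are $2^{-\ell}$-ties for the given memory. Lemma 4 gives $\mathbb E\operatorname{vol}Y_\ell=O(2^{-\ell})$. Thus $\sum_\ell2^{\ell/2}\operatorname{vol}Y_\ell$ is almost surely finite, for every $k$. For the $k$ of Lemma 5 and large $\ell$, the set $Y_\ell$ contains the states of all $2^{-\ell}$-ties with that memory, and (ii) follows. ■

### 4.2 Perturbed dynamics

We now show that the perturbation (2) makes arbitrary Lipschitz dynamics regular.

**Proposition 9** *Under Assumption 1, the dynamics (2) are almost surely regular, with $K=\ln(2N\Lambda^{5p})$. In fact, (R1) and (R2) hold with all nonempty words in place of loop words, and no state is fixed by two words with different first modes.*

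*Proof of (R1):* Fix $x\in X$ and an integer $\ell\ge1$. Write $e(\mathbf z)=|f_{\mathbf z}(x)-x|$. Let $A_0=1$, and for $q\ge1$ let $A_q$ be the supremum of $r^{-p}\,\mathbb P(e(\mathbf z)\le r)$ over $r\ge2^{-\ell}$ and words of length $1$ to $q$. Taking $r=1$ shows that $A_q\ge1$. We claim that
$$A_q\le C\,q\,\ell^{2p+1}\Lambda^{2pq}A_{\lfloor q/2\rfloor}, \tag{9}$$
with $C\geq1$ depending only on $p$ and $\sigma$.

Take a word $\mathbf z=(z_0,\dots,z_{m-1})$ with $1\le m\le q$, and let $x=x_0,\dots,x_m$ be its trajectory. It suffices to treat $2^{-\ell}\le r\le1$. Let $J\le\ell$ be the least positive integer with $2^{-J}\le r$, so that $r\le2\cdot2^{-J}$.

Let $\mathcal F_j$ be generated by the coefficients of levels below $j$, and let $f^{(j)}$ be (2) truncated to those levels. We have $|f_z-f_z^{(j)}|\le2\cdot2^{-j}$. For $q$ steps, the trajectories of $f$ and $f^{(j)}$ from $x$ therefore stay within $2\Lambda^q2^{-j}$ of each other.

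We introduce two events for each $j\le J$.

The first, $G_j$, says that $e(\mathbf z)\le r$ and that the last step is isolated at level $j$. This means that some level-$j$ bump equals 1 at $x_{m-1}$ and vanishes at every $x_i$ with $i<m-1$ and $z_i=z_{m-1}$. Given $\mathcal F_j$, there are at most $(7\Lambda^q)^p$ candidates for this bump. For one candidate, freeze everything except its coefficient $\zeta$ in $f_{z_{m-1}}$. If it isolates the last step for one value of $\zeta$, then $x_0,\dots,x_{m-1}$ do not depend on $\zeta$, and $x_m$ is a constant plus $a_j\zeta$. Consequently,
$$\mathbb P(G_j\mid\mathcal F_j)\le(7\Lambda^q)^p(2r/a_j)^p. \tag{10}$$

The second event, $E_j\in\mathcal F_j$, is the sure event for $j=1$. For $j\ge2$ it says that some nonempty prefix or suffix $\mathbf z'$ of $\mathbf z$, of length at most $m/2$, satisfies
$$|f^{(j)}_{\mathbf z'}(x)-x|\le10\Lambda^q2^{-j}.$$
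This implies $e(\mathbf z')\le12\Lambda^q2^{-j}$. There are at most $q$ such words, so for all $j\le J$,
$$\mathbb P(E_j)\le qA_{\lfloor q/2\rfloor}(12\Lambda^q2^{-j})^p. \tag{11}$$

Suppose that $e(\mathbf z)\le r$ and $G_{j-1}$ fails, where $2\le j\le J$. Then the level-$(j-1)$ bump at $x_{m-1}$ is nonzero at some $x_i$ with $i<m-1$ and $z_i=z_{m-1}$. Thus $|x_i-x_{m-1}|\le6\cdot2^{-j}$, and
$$|x_{i+1}-x|\le6\Lambda2^{-j}+r\le7\Lambda2^{-j}.$$
The suffix $(z_{i+1},\dots,z_{m-1})$, applied from $x$ instead of $x_{i+1}$, ends within $7\Lambda^q2^{-j}$ of $x_m$. So both this suffix and the prefix $(z_0,\dots,z_i)$ have $e\le8\Lambda^q2^{-j}$. One of them has length at most $m/2$, and hence $E_j$ holds.

By considering the least $j<J$ for which $G_j$ holds, if there is one, we obtain
$$\{e(\mathbf z)\le r\}\subseteq E_J\cup\bigcup_{j<J}(E_j\cap G_j).$$
Now multiply (10) and (11), and use $2^{-j}/a_j=4^pj^2/\sigma$ and $2^{-J}\le r$. Summing over $j$ gives (9).

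Iterating (9) yields
$$A_q\le\Lambda^{4pq}(Cq\ell^{2p+1})^{1+\log_2q}.$$
The logarithm of the last factor is $O(1+\ln^2q+\ln^2\ell)$. Thus $A_q\le C_\epsilon\Lambda^{5pq}2^{\epsilon\ell/2}$ for every $\epsilon>0$, uniformly in $x$. Sum over the at most $2N^q$ words and integrate over $x$. With $X(q,r)$ now defined by all nonempty words, it follows that
$$\sum_{q,\ell\ge1}e^{-Kq}\,2^{(p-\epsilon)\ell}\operatorname{vol}X(q,2^{-\ell})$$
has finite expectation, so it is almost surely finite. Taking a sequence $\epsilon\to0$ and rounding $r$ to a power of two proves (R1).

*Proof of the remaining assertions:* We use two standard facts about a Lipschitz map from a bounded box in $\mathbb R^a$ to $\mathbb R^{a'}$ [6]. If $a'>a$, its image has measure zero. If $a'=a$, almost every point has finitely many preimages, by the area formula.

Consider $m$ distinct states $y_1,\dots,y_m$ that satisfy $m'$ relations of the form $f_z(y_i)=y_k$, with distinct pairs $(z,i)$. At a sufficiently high level $j$, we can choose rational boxes $X_i\ni y_i$ and bumps such that the $i$th bump equals 1 on $X_i$ and 0 on the other boxes. There are countably many choices of the pattern of relations, the level, the boxes and the bumps. Fix one.

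For each relation, leave free the coefficient of the $i$th bump in $f_z$, and freeze all other coefficients. On $\prod_iX_i$ the relations take the form
$$a_j\zeta=\Phi(y_1,\dots,y_m),$$
where $\zeta\in[0,1]^{pm'}$ collects the free coefficients and $\Phi$ is Lipschitz. Almost surely there is no solution if $m'>m$, and there are finitely many if $m'=m$.

If a word fixes $x$, cut it at its first return to $x$ and erase intermediate loops. This gives a cycle of distinct states through $x$ with the same first mode. Such a cycle has $m'=m$, which proves countability. If two words with different first modes fix $x$, take the union of their two cycles. Each state in it has an outgoing relation and $x$ has two, so $m'>m$. Almost surely this does not occur. ■

**Theorem 10** *Take any nominal problem satisfying Assumption 1, any dwell-time limits, any $\sigma\in(0,1)$ and any integer $\nu\ge2$. For the perturbed problem (2)–(3), the bounds (8) and the conclusions of Corollary 8 hold almost surely. The exponent $c$ is given by (7), with $K=\ln(2N\Lambda^{5p})$.*

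*Proof:* The dynamics are almost surely regular by Proposition 9, and they are independent of the rewards. Condition on the dynamics, and apply Theorem 7 and Corollary 8. ■

**Remark 1** Systems $y^+=g(y,u,w)$, in which the min agent sees $u$ and both modes then act together, can be treated without altering their structure. Let the max modes act as the identity. Let the min modes be the pairs $(u,w)$, admissible only after $u$, and apply (2) only to the maps $g(\cdot,u,w)$. Proposition 9 for these maps gives (R1) and (R2), and shows that the premise of (R3) never holds. In that situation, the constrained-case argument of Lemma 5 applies at every position. The rest of Sec. 4.1 uses only that the memory is finite and that turns alternate. So (8) holds again, with the rewards perturbed by (3).

### 4.3 Contracting and piecewise affine dynamics

For several standard classes, the perturbation (2) can be omitted or replaced by a single scalar.

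**Proposition 11** *Conditions (R1) and (R2) hold in each of the following cases.*

*(i) The modes are strict contractions in a common norm.*

*(ii) The modes are continuous and piecewise affine with finitely many pieces, their linear parts are rational matrices, and no nonempty product of these matrices has eigenvalue 1.*

*(iii) The modes are $tf_z^0$, where the $f_z^0:X\to X$ are any continuous piecewise affine maps with finitely many pieces, and $t\in(0,1)$ lies outside a set of measure zero.*

*Theorem 7 thus applies to these dynamics in the unconstrained case, and also with dwell time whenever (R3) holds.*

*Proof:* In case (i), each set $\{x:|f_{\mathbf z}(x)-x|\le r\}$ has diameter $O(r)$, uniformly in $\mathbf z$. There are at most $2N^q$ words of length at most $q$, and both conditions follow.

In the other cases, let $J$ be the total number of pieces. At each point, a composition of $q$ modes agrees with one of at most $J^q$ affine maps. If such a map has linear part $A$, it moves a set of volume at most $(2r)^p/|\det(A-I)|$ by $r$ or less. It has at most one fixed point when this determinant is nonzero. It therefore suffices to bound the determinants from below by an exponential in $q$.

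In case (ii), $|\det(A-I)|\ge D^{-pq}$, where $D$ is a common denominator of the matrices.

In case (iii), let $\omega$ be an eigenvalue of a product of $q$ nominal matrices. For $\eta\le1/2$, the set of $t\in(0,1)$ with $|t^q\omega-1|\le\eta$ has measure at most $4\eta$. Take $\eta=(2J)^{-q}$, sum over the at most $pJ^q$ eigenvalues, and apply the Borel–Cantelli lemma. Discard also the countably many $t$ at which a determinant vanishes. For each remaining $t$, the determinants are at least $C^{-1}(2J)^{-pq}$. ■

## 5 Examples

We give two examples that delimit Theorem 7. Both are unconstrained, with $X=[0,1]$, $U=\{1,2\}$ and a single min mode. The rewards are any Lipschitz functions with
$$0\le\rho<1/2,\qquad \rho(0,1)>\rho(0,2),\qquad \rho(1,1)<\rho(1,2). \tag{12}$$
These inequalities survive the perturbation (3) when $\sigma$ is small. They give a state $x^*$ with $\rho(x^*,1)=\rho(x^*,2)$.

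With a single min mode, OMSd always expands a leaf of largest $b$. The function $b$ is nonincreasing along paths, and at depth $h$ it is at most $v^*+\delta(h)$. Also, (12) gives $b(\mathbf z_j)\ge v(\mathbf z_j)+\delta(j)/2$. So before it expands any node at depth $h$, OMSd expands every node $\mathbf z_j$ with
$$v(\mathbf z_j)\ge v^*-\delta(h)\qquad\text{and}\qquad\gamma^{h-j}<1/4. \tag{13}$$

**Example 12** *Some condition on the dynamics is needed.* Let every mode be the identity, which violates (R1) and (R2). From $x^*$, all sequences are optimal. By (13), reaching depth $h$ takes at least a constant times $2^{h/2}$ expansions, for every reward satisfying (12). □

**Example 13** *The exponent must grow with the effective horizon.* Let every mode be the tent map $x\mapsto1-|2x-1|$. These dynamics are regular by Proposition 11(ii). Assume $\gamma\ge2^{-1/8}$, so that $\beta=2\log_2(1/\gamma)\le1/4$.

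Fix a large constant $m_*$ and a depth $h\ge m_*$. Set $j_0=0$. As long as $m_i=h-j_i\ge m_*$, let $j_{i+1}-j_i$ be the least even integer not below $\beta m_i$. Since $m_*$ is large, $m_{i+1}\ge(1-2\beta)m_i$. The construction therefore stops at an index $D$ with
$$D\ge\frac{\ln(h/m_*)}{4\beta},\qquad m_D\ge m_*/2.$$

The $q$th iterate of the tent map sends every closed dyadic interval of length $2^{-q}$ onto $X$. Working backward from time $j_D$, we find an initial state whose trajectory satisfies
$$|x_{j_i}-x^*|\le2^{-(j_{i+1}-j_i)}\le\gamma^{2m_i}\qquad\text{for all }i<D.$$
The trajectory does not depend on the modes. Choosing the worse mode at time $j_i$ thus lowers the return by at most $2\Lambda\gamma^{h+m_i}$. For large $m_*$, these amounts sum to at most $\delta(h)$.

Consider the $2^D$ words of length $j_D$ that are arbitrary at times $j_0,\dots,j_{D-1}$ and optimal elsewhere. They all satisfy (13). From this initial state, reaching depth $h$ takes at least
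$$2^D\ge(h/m_*)^{1/(17\ln(1/\gamma))}$$
expansions. The exponent in Theorem 7 must therefore grow at least in proportion to $1/(1-\gamma)$ as $\gamma\to1$. In particular, for $\gamma$ near 1, its uniform bound on $\delta(h^*)$ cannot be improved to one that is exponential in $n$. □

## 6 Conclusions and future work

After an arbitrarily small random perturbation of the form (2)–(3), any Lipschitz switched game on a cube almost surely has near-optimal trees of polynomial width, from all initial states and for any given dwell times. The unmodified OMSd algorithm then certifies accuracy $\varepsilon$ with polylogarithmically many expansions. For regular dynamics, perturbing the rewards is enough.

Three questions remain open. First, we have not estimated how the constant in (8) depends on $\sigma$ and on the dwell times. Second, the proof of Proposition 9 uses amplitudes nearly proportional to the widths of the bumps, so it does not cover $C^2$ perturbations of general dynamics. Third, Example 13 has fixed dynamics, and we do not know whether perturbing the dynamics allows an exponent independent of the dimension and the discount factor.
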